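# Perfect-Recall Game Abstraction With Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of an abstract game can have positive regret when it is played in the original game. Kroer and Sandholm (2014) bound this regret by twice a reward error plus a sum of probability errors over the levels of the tree. We replace the sum by one payoff-independent quantity, which measures how well a player inside the abstraction can simulate the original game. Our setting is finite layered games in which both games have perfect recall and each node has one abstract image.

The new bound is exact for every such abstraction: it equals the worst-case regret over general-sum payoffs once the player's actions may be duplicated. Up to a logarithmic factor, which is necessary, the new quantity is the expected Euclidean norm, capped at one, of the relative prediction errors along a play. It is always at most half of the earlier sum, after a correction to that sum which we show is needed. It can be smaller by a factor proportional to the depth. Its worst case over the opponents' strategies is NP-hard to approximate within any constant factor, but a linear-size linear program bounds it. For poker-like games whose abstract signals have their true probabilities, a linear program on the signal tree gives the exact worst case over all betting rules and payoffs.

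**Key Words and Phrases:** Extensive-form game; abstraction; Nash equilibrium; comparison of experiments

## 1. INTRODUCTION

Large extensive-form games are commonly solved through a smaller abstract game, whose equilibrium is then lifted to the original. Lossless abstractions exist for some games [Gilpin and Sandholm 2007], but are often too large. Lossy ones need guarantees, since even refining an abstraction can make the lifted strategy worse [Waugh et al. 2009]. Sandholm and Singh [2012] gave guarantees for stochastic games, and Lanctot et al. [2012] gave them for regret minimization in a class of imperfect-recall games.

Kroer and Sandholm [2014], henceforth KS, treated general perfect-recall abstractions. For exact equilibria and a restricted class of lifts, called undivided, their argument leads to the following bound on the regret of Player $i$:

$$2\epsilon^R+\overline W\Big(\sum_{j\in\mathcal H_i}\epsilon^D_j+2\sum_{j\in\mathcal H_0}\epsilon^0_j\Big).\tag{1}$$

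Here $\epsilon^R$ is a reward error, $\overline W$ is the largest payoff, $\epsilon^D_j$ is the error in the player's beliefs at level $j$, and $\epsilon^0_j$ is the error in nature's probabilities. Their main theorem, Theorem 4.2 of KS, further replaces $\epsilon^D_j$ by a quantity computed from nature alone. That step fails in general (Proposition 3.1), so we compare against (1). Their lower-bound example for the probability terms leaves a gap of a factor of six.

Kroer and Sandholm [2016] extended this approach to imperfect recall. The most general framework we know is that of Kroer and Sandholm [2018]. It allows approximate equilibria and decomposes the abstraction error exactly, but only ex post, for given payoffs and strategies. Its ex-ante bounds are comparable to the earlier ones.

We ask for the best guarantee that uses the payoffs only through their range and the reward error. For perfect-recall abstractions and arbitrary lifts, we prove the following.

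1. **An exact bound.** The probability terms in (1) can be replaced by the payoff range times a *simulation error* $\Lambda$. For every abstraction, this bound is attained after duplicating the player's actions (Theorem 4.1). Duplication does not change her probability errors in (1), and no bound of the above kind that shares this invariance can be smaller than ours.
2. **The optimal level-wise bound.** We find the best bound in terms of $\epsilon^D_j$ and $\epsilon^0_j$. Its probability term is at most half of that in (1), and it closes the factor-six gap (Theorem 4.2 and Proposition 4.4).
3. **Errors add in quadrature.** For every abstraction, a Euclidean norm of local errors determines $\Lambda$ up to a logarithm (Theorem 4.3). Over $T$ moves, relative errors of size $\eta$ cost $O(\eta\sqrt T)$. Summing local $\ell_1$ errors can give order $\eta T$.
4. **Computation.** We give a linear program that bounds $\Lambda$, an exact program for poker-like games, and a hardness result for general games (Section 5).

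Several of our tools have earlier sources. Simulating one source of information from another, and the associated minimax duality, are due to Blackwell [1953] and Le Cam [1964]. Greenshtein [1996] and Norberg [2002] developed sequential versions, and Gensbittel et al. [2022] a version for one-shot zero-sum games. Errors in predicting the next observation appear in Kroer and Sandholm [2018] and in Subramanian et al. [2022]. Lobel and Parr [2024] multiply overlaps of distributions to sharpen the simulation lemma for Markov decision processes. Avital et al. [2026] use midpoint scores to characterize total variation between product measures up to constants. We use the same scores for dependent steps, with a further minimization over simulators.

## 2. FRAMEWORK

Let $M$ be the original game and $M'$ the abstract game. Both are finite, have perfect recall, and have the same players. As in KS, they are *layered*: all leaves have the same depth, and each level belongs to one player or to nature, identically in both games. The levels of Player $i$ and of nature are $\mathcal H_i$ and $\mathcal H_0$. Nature actions may have probability zero.

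We fix a player $i$ with $T=|\mathcal H_i|\ge1$ moves. Her payoffs are $V_i$ on the leaves $Z$ of $M$ and $W_i$ on the leaves $Z'$ of $M'$. Let $\Delta_i=\max W_i-\min W_i$. For nonnegative payoffs, $\Delta_i\le\overline W$.

For a behavioral profile $\sigma$ and node $s$, let $\sigma_0(s)$ be the product of nature's probabilities on the path to $s$. Let $\sigma_{-i}(s)$ also include those of the players other than $i$. For an information set $I$, put $\sigma_{-i}(I)=\sum_{s\in I}\sigma_{-i}(s)$. Primes denote the corresponding objects in $M'$.

The regret of Player $i$ is $r_i(\sigma)=\max_x V_i(x,\sigma_{-i})-V_i(\sigma)$. In an $\epsilon'$-Nash equilibrium, every regret is at most $\epsilon'$. For a vector $\nu$, write $|\nu|_+=\sum_a\max\{\nu(a),0\}$. For two probability distributions, $|p-q|_+$ is their total variation distance.

### 2.1. Abstraction functions

An abstraction consists of a level-preserving node map $h$, an information set map $f$ with $h(I)\subseteq f(I)$, and an action map $g$. The map $g$ sends the actions at $I$ onto those at $f(I)$, and the actions at a nature node $s$ to those at $h(s)$. If action $a$ leads from $s$ to $\hat s$, then $g(a)$ leads from $h(s)$ to $h(\hat s)$.

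KS also permit a node to have several images. The appendix extends our level-wise $\ell_1$ bound to that case. All other results concern single-valued $h$.

### 2.2. Lifting abstract strategies

A *lift* of $\sigma'$ divides the probability of each abstract action among its preimages. Every lift has the form

$$\sigma(I,a)=\sigma'(f(I),g(a))\,\rho(I,a),$$

where $\rho(I,\cdot)$ is a distribution on the preimages of each abstract action. We fix an arbitrary such $\rho$ and regard it as part of the abstraction.

By Kuhn's [1953] theorem, $\sigma'_i$ is equivalent to a mixture of pure strategies. Its lift is equivalent to the same mixture of their lifts. Indeed, the probability of a real action sequence is that of its image times a product of values of $\rho$.

### 2.3. Duplicating actions

The *duplicated pair* is obtained by two changes to both games. First, add a one-action move of Player $i$ at the root. Second, replace each of her actions by $m$ labeled copies, where $m$ is at least two and at least her number of information sets in $M$.

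She remembers her labels, and nobody else observes them. The maps $h,f,g$ and the rule $\rho$ preserve labels. Payoffs in the duplicated pair may depend on the labels.

## 3. REWARD, SIMULATION, AND QUADRATURE ERROR TERMS

### 3.1. Reward error and level-wise errors

Assign the error $|V_i(z)-W_i(h(z))|$ to each leaf $z$. Propagate it upward, taking expectations at nature nodes and maxima at player nodes. The value at the root is the reward error $\epsilon^R_i$ of KS. Backward induction shows that, under every profile of $M$,

$$\mathbb E\,|V_i(z)-W_i(h(z))|\le\epsilon^R_i.\tag{2}$$

For $j\in\mathcal H_0$, compare the image under $g$ of nature's distribution at $s$ with nature's distribution at $h(s)$. Let $\epsilon^0_j$ be the largest $\ell_1$ distance over nodes $s$ at level $j$.

Now fix $\sigma'$ and its lift $\sigma$. If $\sigma_{-i}(I)>0$, let $b_I$ be the image under $h$ of the belief $\sigma_{-i}(s)/\sigma_{-i}(I)$ on $I$. Let $b'_J$ be the belief $\sigma'_{-i}(s')/\sigma'_{-i}(J)$ on an abstract information set $J$, chosen arbitrarily if the denominator is zero. For $j\in\mathcal H_i$, let $\epsilon^D_j$ be the largest value of $\|b_I-b'_{f(I)}\|_1$ at level $j$.

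For both kinds of level, let $\eta_j^2$ be the largest squared Hellinger distance $1-\sum_a\sqrt{p(a)q(a)}$ over the same pairs of distributions.

The theorem printed in KS computes the beliefs in $\epsilon^D_j$ with $\sigma_0$ in place of $\sigma_{-i}$, relying on their Proposition 3.1. This is not valid, even for undivided lifts.

**Proposition 3.1.** *There are two-player constant-sum games with payoffs in $[0,1]$ in which the bound printed in KS is arbitrarily small, while an undivided lift of an abstract equilibrium has regret $1/4$.*

*Proof.* Player 2 secretly chooses $b\in\{0,\dots,n\}$. Nature draws a fair bit $\theta$ and a hint. The hint equals $\theta$ with probability $3/4$ if $b=0$, and with probability $1/2$ otherwise. Player 1 sees the hint and guesses $\theta$. She receives 1 if $b>0$ or her guess is right, and 0 otherwise.

The abstraction deletes the hint, so the reward error and the errors at nature nodes vanish. Each information set of Player 1 has total nature weight $(n+1)/2$. Its two nodes with $b=0$ have normalized weights $3/(4n+4)$ and $1/(4n+4)$. All its other nodes, and all nodes of its abstract image, have normalized weight $1/(2n+2)$. The printed bound is therefore $1/(2n+2)$.

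Choosing $b=0$ and guessing uniformly is an abstract equilibrium. Its lift is undivided, because $h$ restricts to a bijection on each information set and preserves the players' reach probabilities. Following the hint gains $1/4$. □

### 3.2. Simulation error

Fix $\sigma'_{-i}$ and a pure strategy $x$ of Player $i$ in $M$. Call an information set $I$ of hers a *child* of $\hat I$ if her last move before $I$ is $x(\hat I)$ at $\hat I$. Her first information sets are the children of $I_0=\varnothing$.

A *record* is a tuple $\omega=(I_1,\dots,I_T,z')$ in which $I_t$ is a child of $I_{t-1}$, and her moves on the path to $z'\in Z'$ are $g(x(I_t))$ at $f(I_t)$. A play of $M$ under $(x,\sigma_{-i})$ that ends at $z$ produces a record with $z'=h(z)$. Let $P$ be its distribution.

A *simulator* $K$ plays $M'$ while imagining information sets of $M$. Suppose it last imagined $I_{t-1}$ and now reaches $J_t$. It draws a child $I_t$ of $I_{t-1}$ with $f(I_t)=J_t$, with probability $K(I_t\mid I_{t-1})$, and plays $g(x(I_t))$. With any remaining probability it gives up, produces no record, and plays arbitrarily. Against $\sigma'_{-i}$, it produces $\omega$ with probability

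$$Q_K(\omega)=k(I_T)\,\sigma'_{-i}(z'),\qquad k(I_t)=\prod_{u\le t}K(I_u\mid I_{u-1}).$$

The possible vectors $k$ form the polytope

$$k\ge0,\qquad k(\varnothing)=1,\qquad \sum_{I\text{ child of }\hat I,\ f(I)=J}k(I)\le k(\hat I)\quad\text{for all }\hat I,J.\tag{3}$$

Hence the vectors $Q_K$ form a compact convex set.

For a pure abstract strategy $x'$, let $\mu'$ be the leaf distribution under $(x',\sigma'_{-i})$. Let $\mu$ be the distribution of $h(z)$ under the lift of that profile.

**Definition 3.2 (Simulation error).**

$$\Lambda_i(\sigma')=\max_{x,x'}\ \inf_{K,\ \lambda\ge0}\Big(|P-\lambda Q_K|_++|\lambda\mu'-\mu|_+\Big).$$

We also put $\delta_i(\sigma')=\max_x\min_K|P-Q_K|_+$ and $\tau_i(\sigma')=\max_{x'}|\mu'-\mu|_+$.

These quantities lie in $[0,1]$ and do not depend on the payoffs. They depend on $\sigma'$ only through $\sigma'_{-i}$, and we omit the argument when it is clear. The supremum $\Lambda_i^*=\sup_{\sigma'}\Lambda_i(\sigma')$ depends on the abstraction alone.

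**Proposition 3.3.** $\delta_i\le\Lambda_i\le\delta_i+\tau_i\le2\delta_i$.

*Proof.* If $\lambda\le1$, then $|P-\lambda Q_K|_+\ge|P-Q_K|_+$. If $\lambda>1$, the first term of $\Lambda_i$ is at least $|P-Q_K|_+-(\lambda-1)$, and the second is at least $\lambda-1$. This proves the first inequality. The second follows by taking $\lambda=1$.

The lift of $x'$ is a mixture of pure strategies $x$ with $g(x(I))=x'(f(I))$ for all $I$. A simulator of such an $x$ plays $x'$ until it gives up. The $z'$-marginal of $Q_K$ is therefore at most $\mu'$ pointwise, so the $z'$-marginal of $P$ is within total variation $\delta_i$ of $\mu'$. Averaging over $x$ gives $\tau_i\le\delta_i$. □

### 3.3. Quadrature error

Write $J_t=f(I_t)$ for $t\le T$ and $J_{T+1}=z'$. For $I_{t-1}$ of positive probability under $P$, define three transition rules.

- The *real prediction* is $p(J_t\mid I_{t-1})=P(J_t\mid I_{t-1})$.
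- The *abstract prediction* $p'(\cdot\mid I_{t-1})$ is the law of her next information set or leaf in $M'$. Play starts from the belief $b'_{f(I_{t-1})}$ with action $g(x(I_{t-1}))$, or from the root if $t=1$, and the others follow $\sigma'_{-i}$.
- The *Bayes simulator* is $\kappa(I_t\mid I_{t-1})=P(I_t\mid I_{t-1},J_t)$.

Consider the walk that alternately draws $J_t$ from $(p+p')/2$ and $I_t$ from $\kappa$. It ends at $J_{T+1}$, or earlier if $p(J_t\mid I_{t-1})=0$. Its relative prediction errors are

$$d_t=\frac{p(J_t\mid I_{t-1})-p'(J_t\mid I_{t-1})}{p(J_t\mid I_{t-1})+p'(J_t\mid I_{t-1})},$$

with $d_t=0$ after the walk ends.

**Definition 3.4 (Quadrature error).**

$$\Gamma_i(\sigma')=\max_x\ \mathbb E\,\min\Big\{1,\Big(\sum_{t=1}^{T+1}d_t^2\Big)^{1/2}\Big\}.$$

## 4. THE REGRET OF LIFTED EQUILIBRIA

Our main result gives both a guarantee and a matching lower bound for each abstraction. The proofs for this section are in the appendix.

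**Theorem 4.1.** *Consider any abstraction as in Section 2.*

*(a) If $\sigma'$ is a Nash equilibrium of $M'$, its lift satisfies*

$$r_i(\sigma)\le2\epsilon_i^R+\Delta_i\,\Lambda_i(\sigma').$$

*If $\sigma'$ is an $\epsilon'$-Nash equilibrium, then $r_i(\sigma)\le\epsilon'+2\epsilon^R_i+\Delta_i(\delta_i+\tau_i)$.*

*(b) Fix $\sigma'_{-i}$, $\epsilon\ge0$ and $\Delta>0$. In the duplicated pair, consider all general-sum payoffs with $\epsilon^R_i\le\epsilon$ and $\Delta_i\le\Delta$, and all abstract Nash equilibria in which the others play $\sigma'_{-i}$. The largest regret of Player $i$ under the lift is exactly $2\epsilon+\Delta\Lambda_i(\sigma')$.*

For (a), we transfer a whole deviation into $M'$ by a simulator, and compare the two plays once. There is no induction over information sets and no need for an equilibrium refinement. For (b), duality supplies payoffs that distinguish the real play from every simulation. The labels allow the player to report what she knows, and so to collect those payoffs.

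The next theorem expresses the guarantee in the terms of (1).

**Theorem 4.2.** *Let $\sigma$ be a lift of an $\epsilon'$-Nash equilibrium, and put*

$$A=\prod_{j\in\mathcal H_0}(1-\epsilon^0_j/2),\qquad B=\prod_{j\in\mathcal H_i}(1-\epsilon^D_j/2).$$

*Then*

$$r_i(\sigma)\le\epsilon'+2\epsilon^R_i+\Delta_i\min\Big\{1,\ 2-A-AB,\ \Big(8\sum_{j\in\mathcal H_0\cup\mathcal H_i}\eta_j^2\Big)^{1/2}\Big\}.$$

*The minimum is also an upper bound on $\Lambda_i$.*

Since

$$2-A-AB\le2(1-A)+(1-B)\le\sum_{j\in\mathcal H_0}\epsilon^0_j+\tfrac12\sum_{j\in\mathcal H_i}\epsilon^D_j,$$

the probability term is at most half of that in (1) on every instance.

Level-wise maxima can still be wasteful. The quadrature error is close to optimal for every abstraction, although its definition involves no search over simulators.

**Theorem 4.3.** *For every abstraction as in Section 2 and every $\sigma'$,*

$$\Lambda_i\le2\delta_i\le10\,\Gamma_i,\qquad \Gamma_i\le42\,\Lambda_i\ln(e/\Lambda_i),$$

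*where the last expression is zero if $\Lambda_i=0$. In particular, a lifted $\epsilon'$-Nash equilibrium has $r_i(\sigma)\le\epsilon'+2\epsilon^R_i+10\Delta_i\Gamma_i$.*

*Examples where the gain grows with depth.* Suppose that in each of $T$ rounds nature draws a fresh fair bit and a hint that is correct with probability $(1+\eta)/2$. The player sees the hint, moves, and then sees the bit. The abstraction deletes the hints. Each belief about the current bit, and each prediction of it, has $\ell_1$ error $\eta$. Any bound that adds these errors over the levels has order $\eta T$. But $|d_t|\le\eta$, so $\Lambda_i\le10\eta\sqrt T$. For $\eta=1/T$, bound (1) is vacuous and ours tends to zero.

Next suppose there is a single bit and a single hint, followed by $T$ moves during which the bit stays hidden. The sum in (1) is again $\eta T$. A simulator that invents the hint by a fair coin gives $\delta_i\le\eta/2$, and $\tau_i=0$. Hence $\Lambda_i\le\eta/2$ at every depth.

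*Tightness of the explicit bounds.* By Theorem 4.1(b), a lower bound on $\Lambda_i$ is a lower bound on regret in a pair with the same level-wise errors. The first proposition below therefore shows that $\min\{1,2-A-AB\}$ cannot be improved as a function of the $\ell_1$ errors. The second shows that the logarithm in Theorem 4.3 is necessary.

**Proposition 4.4.** *Let $\alpha_1,\dots,\alpha_a,\beta_1,\dots,\beta_T\in[0,1)$, and put $A=\prod(1-\alpha_j)$ and $B=\prod(1-\beta_t)$. There are one-player games and abstractions with $\Lambda_i$ arbitrarily close to $\min\{1,2-A-AB\}$, or larger, in which the belief errors are at most $2\beta_t$, the errors at $a$ nature levels are $2\alpha_j$, and all other levels have no error.*

**Proposition 4.5.** *For every $n\ge1$, there is an abstraction with $2^{-n-1}\le\Lambda_i\le2^{-n}$ and $\Gamma_i\ge\frac{5n}{24}\Lambda_i$.*

## 5. COMPUTING THE BOUND

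### 5.1. A linear program for general games

We can certify an abstraction before solving it by choosing one simulator for all strategies. For a leaf $z$, let $I(z)$ be the last information set of Player $i$ on its path. Let $\rho_{-i}(z)$ be the product of $\rho$ over the other players' moves on that path. Define

$$c(z)=\sum_{\hat z}\sigma_0(\hat z)\rho_{-i}(\hat z),$$

where $\hat z$ ranges over leaves with $h(\hat z)=h(z)$ and the same sequence of moves of Player $i$ as $z$.

The program has variables $k(I)$ and $v(s)$, and minimizes $v$ at the root subject to the following constraints.

- The constraints (3) hold, with children taken separately after each action at $\hat I$.
- At leaves, $v(z)\ge0$. If $c(z)>0$, also $v(z)\ge1-k(I(z))\,\sigma'_0(h(z))/c(z)$.
- At a player node, $v$ is at least its value at each child.
- At a nature node, $v$ is the expectation of its values at the children.

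**Theorem 5.1.** *This program has size linear in $M$, and its value $\bar\delta_i$ satisfies $\delta_i(\sigma')\le\bar\delta_i$ for all $\sigma'$. Hence every lifted $\epsilon'$-Nash equilibrium has $r_i(\sigma)\le\epsilon'+2\epsilon^R_i+2\Delta_i\bar\delta_i$.*

*Proof.* The size is clear from the constraints. For any $x$, a feasible $k$ restricts to a simulator. Let $y(z')$ be the product of the other players' probabilities on the path to $z'$. The record $\omega$ of a leaf $z$ has

$$P(\omega)=y(h(z))\,c(z),\qquad Q_K(\omega)=y(h(z))\,k(I(z))\,\sigma'_0(h(z)).$$

Thus $|P-Q_K|_+=\mathbb E_P(1-Q_K/P)_+\le\mathbb E\,v(z)$. Backward induction bounds the last expectation by $v$ at the root. Now apply Theorem 4.1(a) and Proposition 3.3. □

### 5.2. An exact program for signal games

In a *signal game*, nature's deals follow a fixed signal tree and do not depend on the players' actions. All actions are public, and the legal actions depend only on earlier actions. Each player knows the actions so far and her own observations of the deals.

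We consider abstractions that merge signals, keep all actions, and give each abstract signal sequence $\xi'$ its true probability. Let $X$ be Player $i$'s complete observation history. Let $M^\circ$ be the game in which she has a one-action move after each deal and nobody else moves. Its value of $\delta_i$ is

$$\delta^\circ=\min_{k\text{ satisfying (3)}}\ \sum_{X,\xi'}\big(\Pr(X,\xi')-k(X)\Pr(\xi')\big)_+.$$

This is a linear program of size linear in the signal tree.

**Theorem 5.2.** *Fix a signal tree and such an abstraction. Over all betting rules, all payoffs with $\epsilon^R_i\le\epsilon$ and $\Delta_i\le\Delta$, and all abstract Nash equilibria, the largest regret of Player $i$ is exactly $2\epsilon+\Delta\delta^\circ$.*

*Proof.* Inserting one-action moves does not change regret, so we may assume that she moves after every deal. Under any betting rules, $\mu=\mu'$, and hence $\Lambda_i=\delta_i$.

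Use the optimal simulator for $M^\circ$ at her first move after each deal, and keep the imagined observations until the next deal. Then $P$ and $Q_K$ equal $\Pr(X,\xi')$ and $k(X)\Pr(\xi')$ times a common factor. That factor is the probability of the action sequence given $X$ and $\xi'$, and it sums to one over action sequences. So $\delta_i\le\delta^\circ$, and Theorem 4.1(a) gives the upper bound.

The duplicated version of $M^\circ$ is itself a signal game, so Theorem 4.1(b) gives the lower bound. □

### 5.3. Hardness for general games

**Theorem 5.3.** *Even with two players, it is NP-hard to approximate $\Lambda^*_i$ within any constant factor.*

*Proof.* For every $\gamma>0$, it is NP-hard to distinguish two-prover one-round games of value 1 from those of value at most $\gamma$ [Arora et al. 1998; Raz 1998]. Given such a game, let nature draw the questions and let Players 1 and 2 answer them privately.

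Nature then draws a fair bit $\theta$ and a hint. The hint equals $\theta$ if the answers are accepted, and is an independent fair bit otherwise. Player 1 sees the hint and makes a one-action move. The abstraction deletes the hint, so $\tau_1=0$.

Suppose $x$ and $\sigma'_2$ are accepted with probability $\pi$. Inventing the hint uniformly gives $|P-Q_K|_+=\pi/2$. No simulator does better, because the event that the answers are accepted and the hint equals $\theta$ has probability $\pi$ under $P$ and at most $\pi/2$ under $Q_K$. Thus $\Lambda_1^*$ is half the value of the two-prover game. □

## 6. DISCUSSION

For perfect-recall abstractions, the worst-case cost of probability errors is the cost of simulating the original game inside the abstract one. This identifies the optimal level-wise bound, shows that small relative errors accumulate in quadrature, and removes the dependence on the length of the betting in signal games.

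The exactness in Theorem 4.1(b) allows duplicated actions and general-sum payoffs. A game with fixed payoffs or few actions can have smaller regret. We also do not treat imperfect-recall abstractions, where a simulator need not be equivalent to a behavioral strategy. Finally, Theorem 5.2 evaluates a given signal abstraction. Finding the best abstraction of a given size under this objective is a natural next problem.

## APPENDIX

### Proof of Theorem 4.1

**(a)** By (2), replacing $V_i$ with $W_i\circ h$ changes the regret by at most $2\epsilon^R_i$. If $\Delta_i=0$, we are done. Otherwise put $w=(W_i-\min W_i)/\Delta_i\in[0,1]^{Z'}$, and regard $w$ also as a function of records. Let $v$ be the best-response value against $\sigma'_{-i}$ in $M'$ under $w$.

Fix a pure deviation $x$. A simulator is a mixed strategy in $M'$, and $w\ge0$, so $w\cdot Q_K\le v$. For every $K$, every $\lambda\ge0$, and every pure $x'$,

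$$w\cdot P\le\lambda v+|P-\lambda Q_K|_+,\qquad w\cdot\mu\ge\lambda\,w\cdot\mu'-|\lambda\mu'-\mu|_+.$$

Subtracting gives

$$w\cdot P-w\cdot\mu\le\lambda(v-w\cdot\mu')+|P-\lambda Q_K|_++|\lambda\mu'-\mu|_+.\tag{4}$$

Write $\sigma'_i$ as a mixture of pure strategies $x'$, as in Section 2.2. At a Nash equilibrium, $w\cdot\mu'=v$ for each $x'$ in the support. Take the infimum over $K$ and $\lambda$ in (4), and average over $x'$. This proves the first claim.

At an $\epsilon'$-Nash equilibrium, the average of $v-w\cdot\mu'$ is at most $\epsilon'/\Delta_i$. Taking $\lambda=1$ proves the second.

**(b)** Under a pure strategy in a duplicated game, the labels are determined by the player's unlabeled information sets. Such a strategy therefore induces a pure strategy in the game before duplication. Deleting labels identifies the corresponding records, simulators, and distributions $P,Q_K,\mu,\mu'$. So duplication does not change $\Lambda_i$, and (a) gives the upper bound.

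For the lower bound, take $x,x'$ attaining the maximum in Definition 3.2. The objective there equals

$$\max_{u,w}\ \big[u\cdot P-w\cdot\mu+\lambda(w\cdot\mu'-u\cdot Q_K)\big],$$

where $u$ ranges over $[0,1]$-valued functions on records and $w$ over $[0,1]^{Z'}$. The expression is affine in $(u,w)$, which ranges over a cube. It is also affine in $(\lambda,\lambda Q_K)$, which ranges over a convex cone. By the minimax theorem, we may exchange the infimum and the maximum.

The infimum over the cone is $-\infty$ unless $u\cdot Q_K\le w\cdot\mu'$ for all $K$. Hence there are $u,w$ with

$$u\cdot P-w\cdot\mu=\Lambda_i,\qquad u\cdot Q_K\le w\cdot\mu'\quad\text{for all }K.\tag{5}$$

Name two labels at the new root *stay* and *go*. At later moves, let the labels include the names of Player $i$'s information sets in $M$. Define her abstract payoffs as follows.

- After *stay*, she receives $w(z')$ if her actions agree with $x'$.
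- After *go*, she receives $u(I_1,\dots,I_T,z')$ if her labels $I_1,\dots,I_T$ and the leaf $z'$ form a record for $x$.
- In all other cases she receives zero.

Give the other players constant payoffs.

Staying and playing $x'$ earns $w\cdot\mu'$, and no other strategy that stays earns more. Now consider a pure abstract strategy that goes. It defines a deterministic simulator, which follows it until its label or action first violates the definition of a record, and then gives up. This is a valid simulator because, by perfect recall, $I_{t-1}$ determines all earlier labels. The strategy earns $u\cdot Q_K\le w\cdot\mu'$. Thus staying and playing $x'$, together with $\sigma'_{-i}$, is a Nash equilibrium.

With real payoffs $W_i\circ h$, its lift earns $w\cdot\mu$. Going, playing $x$, and labeling each move with the true information set earns $u\cdot P$. By (5), the gain is $\Lambda_i$.

Finally, multiply the payoffs by $\Delta$. Add $\epsilon$ to her real payoffs after *go*, and subtract $\epsilon$ from all her other real payoffs. The reward error is $\epsilon$, and the gain is $2\epsilon+\Delta\Lambda_i$. □

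### The prediction tree

Fix $x$ and $\sigma'_{-i}$. Let $\mathcal T$ be the tree of possible paths of the walk in Section 3.3. Perfect recall in $M$ and the chain rule show that $P$ is the path law on $\mathcal T$ with alternating transitions $p$ and $\kappa$.

Call $K$ *proper* if, whenever $p(J_t\mid I_{t-1})>0$, it puts all its mass on children with $\kappa>0$. The Bayes simulator is proper. Moving any other mass to such children cannot decrease $Q_K$ on the support of $P$. Hence $\min_K|P-Q_K|_+$ is attained by a proper simulator.

Perfect recall in $M'$ gives

$$p'(J_t\mid I_{t-1})=\sigma'_{-i}(J_t)/\sigma'_{-i}(J_{t-1})$$

whenever the denominator is positive, with denominator one for $t=1$. These factors telescope. If some $\sigma'_{-i}(J_t)$ is zero, the first such factor is zero, and so is $Q_K$. For proper $K$, therefore, $Q_K$ agrees on the support of $P$ with the path law on $\mathcal T$ that has transitions $p'$ and $K$. In particular, $|P-Q_K|_+$ is the total variation distance between these two path laws. Below we identify $Q_K$ with its path law.

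### Proof of Theorem 4.2

Let $\varphi(a,b)$ be either $\min\{a,b\}$ or $\sqrt{ab}$, and define the overlap $O(p,q)=\sum_a\varphi(p(a),q(a))$. Both choices of $\varphi$ are concave and positively homogeneous, and satisfy $\varphi(ab,a'b')\ge\varphi(a,a')\varphi(b,b')$. Two facts follow.

1. Overlap is concave, and does not decrease when the same map is applied to both distributions.
2. The overlap of two two-stage distributions is at least the overlap of their first stages times the smallest conditional overlap of their second stages. Only first-stage outcomes possible under both distributions matter.

Let $o_j$ be the smallest overlap among the pairs compared at level $j$ in Section 3.1.

Start at an information set $I$ of $\mathcal T$, at level $j$, and follow the image under $h$ of the real play until Player $i$'s next move or a leaf. Compare it with the abstract play that defines $p'(\cdot\mid I)$. The initial distributions have overlap at least $o_j$. At another player's level, the image action has exactly the abstract distribution, by the definition of a lift. At a nature level $l$, condition on the image path so far. The image action is then distributed as a mixture of the distributions compared in $o_l$, so its overlap with the abstract distribution is at least $o_l$. Hence

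$$O\big(p(\cdot\mid I),p'(\cdot\mid I)\big)\ge o_j\prod_l o_l,\tag{6}$$

where $l$ ranges over the intervening nature levels. For $I=\varnothing$, the factor $o_j$ is absent.

Apply the second fact along $\mathcal T$ with $K=\kappa$. The simulator steps have overlap one, so

$$O(P,Q_\kappa)\ge\prod_{j\in\mathcal H_0\cup\mathcal H_i}o_j.$$

The argument for (6), applied to a whole play in which every player uses a lift, also gives $O(\mu,\mu')\ge\prod_{j\in\mathcal H_0}o_j$.

For $\varphi=\min$, overlap is one minus total variation. Thus $\delta_i\le1-AB$ and $\tau_i\le1-A$.

For $\varphi(a,b)=\sqrt{ab}$, Cauchy–Schwarz bounds total variation by $\sqrt{1-O^2}\le\sqrt{2(1-O)}$. Since $o_j=1-\eta_j^2$, we obtain $\delta_i\le(2\sum_j\eta_j^2)^{1/2}$.

Theorem 4.1(a) and Proposition 3.3 now give the two nontrivial terms of the minimum. The term 1 follows from (2) and from taking $\lambda=0$ in Definition 3.2. □

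*Nodes with several images.* KS allow $s\in I$ to be represented by a set $\phi(s)\subseteq f(I)$ that no other node of $I$ uses, with one subtree map for each member. Reward and nature errors are maximized over all these maps. Assume that each subtree map satisfies the conditions of Section 2.1, with the same $f$ and $g$.

Send $s$ to a random member of $\phi(s)$, in proportion to $b'_{f(I)}$, or arbitrarily if these weights vanish. Let $b_I$ be the resulting distribution. The contribution of $\phi(s)$ to $\|b_I-b'_{f(I)}\|_1$ is the absolute difference between the real belief in $s$ and the abstract belief in $\phi(s)$. This is the error that KS assign to $s$.

Use the selected subtree map in place of $h$ in the proof of (6), and use the map selected at the last move to define $z'$ in the record. Inequality (2) holds for this $z'$, and $\mu$ is still defined through $h$. The proofs of (4) and (6) are unchanged. So the bound $\epsilon'+2\epsilon_i^R+\Delta_i(2-A-AB)$ holds in this case too.

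### Proof of Theorem 4.3

For a finite real martingale $F$ starting at zero, let $F_{\rm end}$ be its final value and $S(F)$ the Euclidean norm of its increments. We use two published inequalities:

$$\mathbb E|F_{\rm end}|\le2\,\mathbb E\,S(F)\qquad\text{[Osękowski 2005]},\tag{7}$$

$$\Pr\big(S(F)>y\big)\le3\,\mathbb E|F_{\rm end}|/y\quad(y>0)\qquad\text{[Burkholder 1973]}.\tag{8}$$

**Lemma A.1.** *Let $a,a'$ be transition rules on a finite tree whose path laws are at total variation distance $\theta$. Let $R$ be the path law of $(a+a')/2$. Along a path, put $e_t=(a-a')/(a+a')$, evaluated at the $t$-th edge, and let*

$$\bar S=\Big(\sum_te_t^2\Big)^{1/2},\qquad G=\mathbb E_R\min\{1,\bar S\}.$$

*Then:*

1. *$\theta\le5G$.*
2. *If $\tilde R$ uses $a$ at some nodes and $(a+a')/2$ at the others, then $|R-\tilde R|_+\le5G$.*
3. *$G\le7\theta\ln(e/\theta)$.*

*Proof.* Under $R$, the $e_t$ are martingale differences in $[-1,1]$. The two path laws have densities $L^\pm=\prod_t(1\pm e_t)$ with respect to $R$. Write $\bar S_t$ and $L^\pm_t$ for the values after $t$ steps.

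Choose any set of nodes. Let $c_t=e_t$ if step $t$ starts in this set, and $c_t=0$ otherwise. Let $F$ be the martingale with increments $c_t$, stopped when $\bar S_t$ first exceeds $1/2$. For both signs,

$$\Big(1-\prod_t(1\pm c_t)\Big)_+\le|F_{\rm end}|+2\min\{1,\bar S\}.\tag{9}$$

This is immediate if $\bar S>1/2$. Otherwise, $\ln(1+c)\ge c-c^2$ for $|c|\le1/2$ shows that the product is at least $\exp(-|F_{\rm end}|-\bar S^2)\ge1-|F_{\rm end}|-\bar S^2$.

The stopping rule gives $S(F)\le\min\{\bar S,\sqrt5/2\}$. By (7), the right side of (9) has expectation at most $(\sqrt5+2)G\le5G$. Choosing all nodes proves part 1, because $\theta=\mathbb E_R[1-\min\{L^+,L^-\}]$. Choosing the nodes where $\tilde R$ uses $a$ proves part 2, because $\tilde R$ has density $\prod_t(1+c_t)$.

For part 3, consider the martingale $D_t=(L^+_t-L^-_t)/2$. It has $\mathbb E_R|D_{\rm end}|=\theta$ and increments $e_t(L^+_{t-1}+L^-_{t-1})/2$. While $\bar S_{t-1}\le1/2$,

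$$\frac{L^+_{t-1}+L^-_{t-1}}2\ge\Big(\prod_{u<t}(1-e_u^2)\Big)^{1/2}\ge\big(1-\bar S_{t-1}^2\big)^{1/2}\ge\frac{\sqrt3}2.$$

For $0<y\le1/2$, sum the squared increments up to the first time $\bar S_t>y$. This shows that $\bar S>y$ implies $S(D)>y\sqrt3/2$. By (8), $R(\bar S>y)\le2\sqrt3\,\theta/y$.

For $1/2<y\le1$, monotonicity gives $R(\bar S>y)\le4\sqrt3\,\theta$. Hence $R(\bar S>y)\le7\theta/y$ throughout $(0,1]$. If $\theta=0$, this gives $G=0$. Otherwise,

$$G\le\theta+\int_\theta^1\frac{7\theta}{y}\,dy\le7\theta\ln(e/\theta).\qquad\square$$

Now fix $x$ and work on $\mathcal T$. First apply the lemma to $(p,\kappa)$ and $(p',\kappa)$. Then $R$ is the walk of Section 3.3, and the simulator steps have $e_t=0$. Part 1 gives $|P-Q_\kappa|_+\le5\Gamma_i$. Therefore $\delta_i\le5\Gamma_i$.

Conversely, let $K$ be an optimal proper simulator for $x$, and apply the lemma to $a=(p,\kappa)$ and $a'=(p',K)$. Here $\theta\le\delta_i\le\Lambda_i$. The walk of Section 3.3 is the law $\tilde R$ that uses $a$ at simulator steps and the midpoint at prediction steps. On every path, $S=(\sum_td_t^2)^{1/2}$ is at most $\bar S$. Parts 2 and 3 give

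$$\mathbb E_{\tilde R}\min\{1,S\}\le G+|R-\tilde R|_+\le6G\le42\,\theta\ln(e/\theta).$$

The function $\theta\ln(e/\theta)$ is increasing on $[0,1]$. Maximizing over $x$ proves the bound on $\Gamma_i$. The remaining claims follow from Proposition 3.3 and Theorem 4.1(a). □

### Proof of Proposition 4.4

Take $N>T$ and put $n_t=\lfloor\beta_tN\rfloor$. In round $t$, nature draws a fresh pair $(\theta_t,s_t)$ in $\mathbb Z_N^2$, with $s_t$ uniform. Independently of $s_t$, the difference $\theta_t-s_t$ has the following distribution:

- it is $0$ with probability $(n_t+1)/N$;
- it is never in $\{1,\dots,n_t\}$;
- it takes each other value with probability $1/N$.

The player sees $s_t$, makes a one-action move, and then sees $\theta_t$. The abstraction deletes $s_t$ and draws $\theta_t$ uniformly. The nature error is zero, and the belief error is $2n_t/N\le2\beta_t$.

After these rounds come $a$ nature levels with three outcomes each. Their probabilities are $(1-\alpha_j,\alpha_j,0)$ in $M$ and $(1-\alpha_j,0,\alpha_j)$ in $M'$. Thus

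$$|\lambda\mu'-\mu|_+=\lambda(1-A)+(\lambda-1)_+A.$$

Let $E$ be the event that $\theta_t-s_t\notin\{0,\dots,n_t\}$ in every round and the first outcome occurs at every final level. Then

$$P(E)=m_N:=A\prod_t\big(1-(n_t+1)/N\big).$$

Under any simulator, $\theta_t$ is uniform given the past and the imagined $s_t$. Hence $Q_K(E)\le m_N$.

Let $F$ be the rest of the support of $P$. Each record in $F$ has $\theta_t=s_t$ for some $t$, or has an outcome that is impossible in $M'$. Hence $Q_K(F)\le T/N$. The objective in Definition 3.2 is therefore at least

$$1-m_N-\lambda T/N+(1-\lambda)_+m_N+\lambda(1-A)+(\lambda-1)_+A.$$

This function is affine on $[0,1]$ and increasing for $\lambda\ge1$. Its minimum is $\min\{1,\,2-A-m_N-T/N\}$. Finally, $m_N\to AB$ as $N\to\infty$. □

### Proof of Proposition 4.5

Let $M$ and $M'$ share a one-player, perfect-information tree, with $h$ the identity. Nature draws a sign $\xi\in\{-1,1\}$ and then $n$ bits. The player has a one-action move before each draw.

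Let $D=\xi/2$ if all bits are one, and $D=0$ otherwise. Give the leaves density $1+D$ in $M$ and $1-D$ in $M'$, relative to the uniform distribution. There is only one proper simulator, so $\delta_i=2^{-n-1}$. Proposition 3.3 gives the stated range for $\Lambda_i$.

Suppose the first $t-1$ bits are one, and put $y_t=2^{t-n-2}$. The next bit is zero with probability $1/(2+2\xi y_t)$ in $M$ and $1/(2-2\xi y_t)$ in $M'$. The relative error of this outcome has absolute value $y_t$.

The midpoint walk takes this outcome with probability at least $1/2$. It takes the other with probability

$$\frac{1-2y_t^2}{2(1-y_t^2)}\ge\frac{1-2y_t^2}2.$$

Since $\sum_{t\le n}y_t^2\le1/12$, the first zero occurs at bit $t$ with probability at least $\frac56\,2^{-t}$. These events are disjoint, so

$$\Gamma_i\ge\sum_{t=1}^n\tfrac56\,2^{-t}y_t=\tfrac{5n}{24}\,2^{-n}\ge\tfrac{5n}{24}\Lambda_i.\qquad\square$$
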